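# Transportable Causal Effects across Networks with Confounded Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for carrying a causal effect from one network to another adjust for degree. They assume that a node with five friends responds in the same way in both populations. This fails when an unobserved trait drives both friendship and response, and the adjustment can then reverse the sign of the effect. We ask whether transport is still possible in sparse networks with arbitrary latent sociability and homophily, when the two populations differ through observed covariates and through tie rates that depend on those covariates. The answer is determined by the degrees at which each neighbour treatment level can occur. If no level disappears as the degree increases, explicit signed weights transport direct, spillover, total and policy effects at rate $n^{-1/2}$, although the latent traits cannot be estimated. Otherwise the error is at best logarithmic, and it vanishes exactly when those degrees satisfy Müntz's condition. We determine the minimax error up to constants for every map with finitely many levels. For example, cutting the treated fraction into at most four equal bins gives rate $n^{-1/2}$ for a policy value, while five or more bins give $(\log\log n/\log n)^6$.

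## 1 Introduction

An experiment with spillovers is often run on one network in order to inform a decision about another. Du et al. (2026) formalise this task with a selection diagram that has one selector for demographics and one for network structure. Their transport formula learns the outcome given treatment, covariates and structural features such as degree, and averages it over the target. Treatment reaches a node through a *neighbour treatment map*, which sends the treated fraction and the degree to one of a few levels.

In that diagram degree is a cause of the outcome. It may instead be a symptom of something that is. Suppose an information campaign is tested in a district where people have ten friends on average, and is to be deployed where they have five. A person with five friends is reserved in the first district and typical in the second. If outgoing people respond differently, matching on degree matches the wrong people. Degree cannot simply be ignored either, because it governs how much treatment reaches each person.

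We ask when an effect can be transported in this situation, and at what statistical cost. Degrees are bounded on average, so a node's ties do not reveal its latent trait, however large the network. The paper makes three contributions.

- **A transport formula under latent confounding of degree.** It uses signed weights computed from a node's neighbours, and it applies to targets both denser and sparser than the source (Theorem 1).
- **The minimax error.** We give matching bounds for every map with finitely many levels, and a necessary and sufficient condition for uniform consistency for every map (Theorem 2 and Corollary 1).
- **Rates for the usual maps.** Counts and high-versus-low contrasts transport at the parametric rate. Fine bins and exact fractions transport only logarithmically, and maps that reveal the degree do not transport (Section 5).

## 2 Related Work

Three lines of work bear on the question.

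**Transport under interference.** Du et al. (2026) build on the selection diagrams of Pearl and Bareinboim (2011). Hoshino (2025) bounds effects in a target whose network is unobserved. Both take the mean response given degree and covariates to be invariant. Ananth (2026) allows latent traits in a graphon model, but requires responses to be stable given an observed local state. We drop invariance given observed network features. The models are not nested: those papers let degree modify effects directly, whereas here it does so only through the map. Loomba and Eckles (2026) study the related problem of reweighting between treatment policies.

**Latent confounding of ties.** Shalizi and Thomas (2011) explain why latent homophily obstructs identification. Johnsson and Moon (2021), Auerbach (2022) and McFowland and Shalizi (2023) use the network to recover or match the latent traits, which needs growing degrees. Liu (2026) averages over network formation under unconfoundedness of ties. Proxy methods use auxiliary variables and bridge equations, for peer effects (Egami and Tchetgen Tchetgen 2024) and for domain adaptation (Tsai et al. 2024). Our weights play the role of a bridge function and have a closed form.

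**Poisson mixtures and approximation.** Our tools have classical sources. Signed binomial weights go back to Good and Toulmin (1956), and to Frank (1980) for degrees in sampled graphs. Logarithmic rates in Poisson mixtures are familiar (Roueff and Rydén 2005), as is the pairing of polynomial approximation with moment matching (Wu and Yang 2019). Lemmas 2 and 3 use the Blaschke-product technique of Müntz–Jackson theory (Newman 1974; DeVore and Lorentz 1993, Chapter 11), and Lemma 2 is classical. To our knowledge, the transport formula and the characterisation of its difficulty by the neighbour treatment map are new.

## 3 Transportability Framework

This section sets out the model and the effects, and then states the results. Proofs are in the appendices.

### 3.1 Setup and Notation

Node $i$ has a type $X_i=(Z_i,U_i)$. The covariate $Z_i$ is observed and lies in a finite set $\mathcal Z$. The trait $U_i$ is unobserved and lies in an arbitrary measurable space.

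The source $\Pi$ has $n$ nodes with independent types drawn from $P$. Given the types, each pair is tied independently with probability $\kappa(X_i,X_j)/n$, where $\kappa$ is symmetric. This is the inhomogeneous random graph of Bollobás, Janson and Riordan (2007). The target $\Pi^*$ is drawn independently in the same way from $(P^*,\kappa^*)$ and has $n^*\ge n$ nodes. Write

$$\lambda_{z'}(x)=\int\kappa(x,x')\mathbf 1\{Z(x')=z'\}\,dP(x'),\qquad \lambda(x)=\sum_{z'}\lambda_{z'}(x),$$

and define $\lambda^*(x)$ likewise. These are the limiting expected degrees.

Source treatments $T_i$ are independent Bernoulli$(p)$, with known $p\in(0,1)$. Node $i$ has degree $D_i$, and $K_i$ of its neighbours are treated. Its neighbour treatment is $E_i=b(K_i,D_i)$ for a known map $b$. The degrees at which a level $e$ can occur form the set

$$\mathcal D_e=\{d\ge 0:\ b(k,d)=e\text{ for some }0\le k\le d\}.$$

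The propensity $\pi(t,e\mid d)=\Pr(T_i=t,E_i=e\mid D_i=d)$ is known. For $d\in\mathcal D_e$ it is at least $\min(p,1-p)^{d+1}$.

**Assumption 1 (Invariant mechanism).** Given types, ties and treatments, outcomes are independent, lie in $[-1,1]$, and have means $\mu(T_i,E_i,X_i)$. The measurable function $\mu$ is the same in both domains.

We observe the graph, covariates, treatments and outcomes in $\Pi$. In $\Pi^*$ we observe only the graph and covariates.

### 3.2 Effect Definitions and Problem Formulation

Fix functions $\psi_{te}(d)$, not all zero, with $\sum_{t,e}|\psi_{te}(d)|\le2$ and with $\psi_{te}(d)=0$ for $d\notin\mathcal D_e$. The estimand is

$$\theta=\sum_{t,e}\int\mu(t,e,x)\sum_{d\ge0}\psi_{te}(d)\,\mathrm{Poi}(d;\lambda^*(x))\,dP^*(x).\tag{1}$$

By Lemma 4, $\theta$ is within $O_p(n^{*-1/2})$ of the target average of $\sum_{t,e}\psi_{te}(D_i)\mu(t,e,X_i)$. Two choices matter most.

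**Direct, spillover and total effects.** Take $\psi_{t'e'}=1$ and $\psi_{te}=-1$ on $\mathcal D_e\cap\mathcal D_{e'}$, and zero elsewhere. Dividing $\theta$ by the observable share of target nodes with such degrees gives the effect of Du et al. among the nodes for which both levels exist.

**Policy values.** Take $\psi_{te}(d)$ to be the propensity under Bernoulli$(q)$ assignment, with $0<q<1$. Then $\theta$ is the mean target outcome under that policy.

### 3.3 Network Selection Diagrams with a Latent Trait

Keep the selectors $S_Z$ and $S_G$, and add the trait $U$. The diagram now contains the path

$$S_G\to D\leftarrow U\to Y.$$

Conditioning on degree opens this path, so the separation condition of Du et al. fails.

Some restriction on the shift is unavoidable. Let $\kappa$ be constant, and let two halves of the population have effects $+1$ and $-1$. If one half is isolated in the target, the data do not reveal which, and the effect among connected nodes can have either sign. We therefore require both selectors to act through observed covariates.

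**Assumption 2 (Separate selectors).** For some unknown functions $r$ and $s$,

$$\frac{dP^*}{dP}(x)=r(z),\qquad \kappa^*(x,x')=s(z,z')\,\kappa(x,x').$$

Demographics, density and observed homophily may thus all change. No form is imposed on how $\kappa$ and $\mu$ depend on $U$. The two shifts combine in the *multiplier*

$$a(z,z')=s(z,z')\,r(z'),\qquad\text{so that}\qquad\lambda^*(x)=\sum_{z'}a(z,z')\lambda_{z'}(x).$$

The assumption has implications that can be checked from the graphs. With one stratum, the $k$th factorial moment of the limiting target degree must be $a^k$ times that of the source.

Fix constants $\Lambda>0$, $A\ge1$ and $0<\eta\le\min\{1/|\mathcal Z|,\Lambda/(4|\mathcal Z|^2)\}$. Let $\mathcal M$ be the class of models that satisfy both assumptions and, for all $z,z'$,

$$\kappa\le\Lambda,\qquad a\le A,\qquad P(z),\,P^*(z)\ge\eta,\qquad M(z,z'):=\int_{Z(x)=z}\lambda_{z'}\,dP\ge\eta .$$

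The minimax error is

$$R_n=\inf_{\hat\theta}\sup_{\mathcal M}\mathbb E|\hat\theta-\theta|.$$

Constants below may depend on $\Lambda,A,\eta,p,|\mathcal Z|,b$ and $\psi$.

### 3.4 Transportability of Network Causal Effects

Let $P^\circ$ be the limiting law of one source node, generated as follows. Draw $X\sim P$ and $D\sim\mathrm{Poi}(\lambda(X))$. Draw the neighbours' covariates $\zeta=(\zeta_1,\dots,\zeta_D)$ independently with probabilities $\lambda_{z'}(X)/\lambda(X)$. Then draw the treatments and the outcome as above.

For a node with covariate $z$ and $d$ neighbours, put $a_l=a(z,\zeta_l)$ and

$$\varphi_{te}(z,\zeta)=\sum_{S\subseteq\{1,\dots,d\}}\psi_{te}(|S|)\prod_{l\in S}a_l\prod_{l\notin S}(1-a_l).\tag{2}$$

If every $a_l\le1$, this is the mean of $\psi_{te}$ after each tie is kept with probability $a_l$. If some $a_l>1$, it is the signed continuation of that mean. A difficulty arises when $\varphi_{te}$ puts weight on a degree at which level $e$ is never observed.

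**Definition 1 (Gap).** A degree $j\notin\mathcal D_e$ is a *gap* of level $e$ if $\psi_{te}(i)\ne0$ for some $t$ and some $i<j$. Let $\mathcal J_e$ be the set of gaps. If it is nonempty, let $g_e\ge1$ be its least element.

For instance, a treated fraction of exactly $1/2$ can occur at degree 2 but not at degree 3.

**Theorem 1 (Transport formula).** If no level has a gap, then for every model in $\mathcal M$,

$$\theta=\mathbb E^\circ\!\left[r(Z)\,\frac{\varphi_{TE}(Z,\zeta)}{\pi(T,E\mid D)}\;Y\right].\tag{3}$$

The functions $r$ and $a$ are identified from the two graphs and their covariates.

For contrasts, the formula tolerates more than Assumption 1 allows. If $\sum_{t,e}\psi_{te}\equiv0$, then $\sum_{t,e}\varphi_{te}\equiv0$, so the weight has mean zero given the types and the graph. Any bounded baseline that depends on types and ties, including a direct effect of degree, therefore cancels.

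### 3.5 The Minimax Error of Transport

For a level with a gap, define

$$\varepsilon_e(L)=\exp\Big(-2g_e\sum_{d\in\mathcal D_e,\ g_e<d\le L}\frac1d\Big),\qquad \ell_n=\frac{\log n}{\log\log n}.$$

Suprema and maxima over $e$ run over the levels with a gap, and equal zero if there are none.

**Theorem 2 (Minimax error).** For every map $b$ and all large $n$,

$$c\,n^{-1/2}\le R_n\le C\Big(n^{-1/2}+\sup_e2^{-g_e}\varepsilon_e(\ell_n)\Big).$$

Moreover, $\liminf_n R_n/\varepsilon_e(\ell_n)>0$ for every level $e$ with a gap. In particular, if $b$ has finitely many levels,

$$\boxed{\,R_n\asymp n^{-1/2}+\max_e\varepsilon_e(\ell_n).\,}$$

The estimator of Section 4 attains the upper bound. The lower bounds hold for all estimators, even those given $P,P^*,\kappa$ and $\kappa^*$.

**Corollary 1 (Trichotomy).** For every map, exactly one of the following holds.

1. No level has a gap. Then $R_n\asymp n^{-1/2}$.
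2. Some level has a gap, and every such level satisfies Müntz's condition $\sum_{d\in\mathcal D_e,\,d\ge1}1/d=\infty$. Then $R_n\to0$, but no faster than a power of $1/\ell_n$.
3. Some level with a gap violates Müntz's condition. Then $R_n$ stays bounded away from zero.

The lower bound for a level uses a constant multiplier $a$, and any value in $(0,A]$ outside a finite set will do. An arbitrarily small change of density therefore suffices. Nor is the loss of polynomial rates caused only by nearly isolated types.

**Theorem 3 (Expected degrees bounded below).** Restrict $\mathcal M$ to models with $\lambda(x)\ge\lambda_{\min}$ for all $x$, where $0<\lambda_{\min}<\Lambda/2$. If some level has a gap, the minimax error is at least $n^{-C/\log\log n}$ for all large $n$.

## 4 Method

The estimator has two ingredients besides the known propensity: the shift factors, and a correction for gaps. It fits no model for $U$, $\kappa$ or $\mu$.

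### 4.1 Shift Factors $\hat r$ and $\hat a$

Let $\hat P(z)$ be the share of source nodes with covariate $z$. Let $\hat M(z,z')$ be the number of ordered tied pairs with covariates $(z,z')$, divided by $n$. Define $\hat P^*$ and $\hat M^*$ likewise in the target, and set

$$\hat r(z)=\frac{\hat P^*(z)}{\hat P(z)},\qquad \hat a(z,z')=\frac{\hat M^*(z,z')/\hat P^*(z)}{\hat M(z,z')/\hat P(z)}.$$

Clip these to $[0,1/\eta]$ and $[0,A]$ respectively, and set undefined ratios to 1. With one stratum, $\hat a$ is the ratio of the mean degrees.

### 4.2 Correcting for Gaps

Nodes of degree $j\in\mathcal J_e$ never show level $e$, so we replace them by a signed combination of nodes of higher degree. Let $L=\lfloor\ell_n/8\rfloor$, let $\mathcal I=\mathcal D_e\cap(j,L]$, and put

$$B(w)=\prod_{d\in\mathcal I}\frac{d-w}{d+w},\qquad \beta_{ejd}=\frac{-2j\,B(j)}{(d^2-j^2)\,B'(d)}\quad(d\in\mathcal I).$$

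For a node of degree $d\in\mathcal D_e$, define

$$\tilde\varphi_{te}(z,\zeta)=\varphi_{te}(z,\zeta)+\mathbf 1\{d\le L\}\sum_{j\in\mathcal J_e,\ j<d}\beta_{ejd}\,\frac{d!}{j!}\,\Lambda^{j-d}\binom dj^{-1}\sum_{|S|=j}\varphi_{te}(z,\zeta_S),\tag{4}$$

where $\zeta_S$ is the sublist indexed by $S$. Without gaps, $\tilde\varphi=\varphi$.

### 4.3 The Estimator

Let $\zeta^{(i)}$ list the covariates of the neighbours of $i$. With $\hat a$ in place of $a$ in (2) and (4), the estimator is

$$\hat\theta=\frac1n\sum_{i=1}^n\hat r(Z_i)\,\frac{\tilde\varphi_{T_iE_i}(Z_i,\zeta^{(i)})}{\pi(T_i,E_i\mid D_i)}\,Y_i .$$

## 5 Worked Examples

The results in this section are calculations; we ran no simulations. Isolated nodes are assigned treated fraction zero, and cut points are fixed in advance.

| Neighbour treatment map | Estimand | Order of $R_n$ |
|---|---|---|
| Fraction, any cut points | highest versus lowest level | $n^{-1/2}$ |
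| Number of treated neighbours | any | $n^{-1/2}$ |
| Fraction, at most four equal bins | any | $n^{-1/2}$ |
| Fraction, five or more equal bins | policy value | $(\log\log n/\log n)^6$ |
| Exact fraction | policy value | $(\log n)^{-2+o(1)}$ |
| Number treated together with degree | any | $1$ |

### 5.1 Adjusting for Degree Can Reverse the Sign

Take one stratum, $p=1/2$, and two levels cut at $1/2$. A quarter of the population has expected degree $\lambda$ and direct effect $-1$. The rest has expected degree $2\lambda$ and direct effect $+1$. Let $\kappa$ have rank one and let $a=1/2$.

The target's direct effect at the low level is $1/2$. Overlap holds, since the ratio of the two degree laws is at most $\exp(\lambda)$ and the low level has probability at least $1/2$ at every degree.

In the source, the odds of the sociable type at degree $d$ are $3\cdot2^d\exp(-\lambda)$. As $\lambda\to\infty$, almost all target degrees lie below $1.2\lambda$, where these odds tend to zero. The degree-adjusted formula therefore tends to $-1$. Formula (3) gives $1/2$ for every $\lambda$.

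### 5.2 Maps without Gaps

**High versus low.** The levels containing fractions 0 and 1 can occur at every $d\ge1$, so their contrast has no gap. Here

$$\varphi=\pm\Big(1-\prod_l(1-a_l)\Big).$$

For constant $a$ these are the Good–Toulmin weights.

**Counts.** The level $K=k$ can occur exactly when $d\ge k$, so again there is no gap. For a policy value with constant $a$, the binomial theorem reduces the neighbours' part of the weight in (3) to

$$\Big(\frac{aq}{p}\Big)^{K}\Big(\frac{1-aq}{1-p}\Big)^{D-K}.$$

Transporting policy $q$ thus amounts to evaluating policy $aq$ on the source, and this remains valid when $aq>1$. Given $X$, the second moment of this factor is $\exp\{\lambda(X)(aq-p)^2/(p(1-p))\}$. When $aq<1$, running the experiment at $p=aq$ removes the inflation.

### 5.3 How Many Levels Can Be Transported

**Equal bins.** Use the bins $[0,1/J],(1/J,2/J],\dots,((J-1)/J,1]$. Every bin can occur at every $d\ge J$, and no interior bin can occur at $d\le1$.

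For $J\le4$, checking degrees 2 and 3 shows that there are no gaps. For $J\ge5$, the bin containing $1/2$ contains neither $1/3$ nor $2/3$, so it has $g_e=3$. Every level with a gap has $g_e\ge3$ and $\varepsilon_e(L)\asymp L^{-2g_e}$. Hence $R_n\asymp\ell_n^{-6}$.

Du et al. find that three and five levels perform alike in their benchmarks. With confounded degrees and equal bins, the two choices fall on opposite sides of the trichotomy.

**Exact fractions.** A fraction with reduced denominator $m\ge2$ has $\mathcal D_e=\{m,2m,\dots\}$ and $g_e=m+1$. So $\varepsilon_e(L)\asymp_mL^{-2-2/m}$, and $\varepsilon_e(L)\le(2m/L)^2$. Theorem 2 gives

$$c_m\ell_n^{-2-2/m}\le R_n\le C\ell_n^{-2}\quad\text{for every }m\ge2\text{ and all large }n.$$

**Maps that reveal the degree.** If $b(k,d)=(k,d)$, each $\mathcal D_e$ is a single point and case 3 of Corollary 1 applies. Effects cannot be transported if degree is both confounded and an unrestricted effect modifier.

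## 6 Conclusion

Effects can be transported across sparse networks even when an unobserved trait drives both degree and response. The cost is set by the degrees at which each neighbour treatment level can occur. Coarse maps often give the parametric rate, and a single gap rules out every polynomial rate.

The analysis assumes a correctly specified map, finitely many covariate strata, conditionally independent ties and a bounded kernel. Its constants can be exponential in the expected degree. Rates for growing or heavy-tailed degrees remain open.

## Appendix A: Proof of Theorem 1

Since $|a_l|+|1-a_l|\le2A$, a node of degree $d$ satisfies

$$\sum_{t,e}|\varphi_{te}|\le2(2A)^d.\tag{5}$$

This justifies the rearrangements of series below. Write $\bar\varphi_{te,d}(x)=\mathbb E^\circ[\varphi_{te}\mid X=x,D=d]$.

**Lemma 1.** For every $x$,

$$\sum_d\mathrm{Poi}(d;\lambda(x))\,\bar\varphi_{te,d}(x)=\sum_j\mathrm{Poi}(j;\lambda^*(x))\,\psi_{te}(j).$$

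*Proof.* If $\lambda=0$, then $\lambda^*=0$ and both sides equal $\psi_{te}(0)$. Otherwise the $a_l$ are independent given $(x,d)$, with mean $\alpha=\lambda^*/\lambda$. Hence

$$\bar\varphi_{te,d}=\sum_{j\le d}\binom dj\alpha^j(1-\alpha)^{d-j}\psi_{te}(j).\tag{6}$$

Setting $m=d-j$, the left side of the lemma becomes

$$\exp(-\lambda)\sum_j\psi_{te}(j)\frac{(\lambda^*)^j}{j!}\sum_{m\ge0}\frac{(\lambda-\lambda^*)^m}{m!},$$

which is the right side. ∎

If $d\notin\mathcal D_e\cup\mathcal J_e$, then $\psi_{te}(j)=0$ for all $j\le d$, so $\varphi_{te}=0$ at degree $d$. Lemma 1 and $dP^*=r\,dP$ turn (1) into

$$\theta=\sum_{t,e}\int r\,\mu(t,e,x)\sum_{d\in\mathcal D_e\cup\mathcal J_e}\mathrm{Poi}(d;\lambda(x))\,\bar\varphi_{te,d}(x)\,dP(x).\tag{7}$$

Given $(X,\zeta)$, the pair $(T,E)$ has law $\pi(\cdot\mid D)$. So the right side of (3) equals (7) with the inner sum restricted to $\mathcal D_e$. Without gaps the two agree.

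Finally, $P^*(z)=r(z)P(z)$ and $M^*(z,z')=r(z)a(z,z')M(z,z')$. These equations identify $r$ and $a$. ∎

## Appendix B: Two Approximation Lemmas

Fix a level with a gap and write $g=g_e$. We use three elementary facts:

$$\sum_{g<d\le j}\frac1d\le\log\frac jg,\qquad (j/g)^{2g}\le3^j,\qquad \frac{d-j}{d+j}\le\exp(-2j/d)\quad(d>j).$$

For integers $j\ge g$ and $1\le L'\le L$, they give

$$\prod_{d\in\mathcal D_e,\ j<d\le L}\frac{d-j}{d+j}\le3^j\varepsilon_e(L),\qquad \varepsilon_e(L')\le(L/L')^{2g}\varepsilon_e(L).\tag{8}$$

**Lemma 2.** In the notation of Section 4.2, let $Q_{ej}(v)=v^j-\sum_{d\in\mathcal I}\beta_{ejd}v^d$. Then $|Q_{ej}|\le|B(j)|$ on $[0,1]$, and $|\beta_{ejd}|\le6^L$.

*Proof.* For $0<v\le1$, consider

$$w\mapsto v^w\,\frac{B(j)}{B(w)}\,\frac{2j}{w^2-j^2}.$$

Its poles in the right half-plane are $j$ and the points of $\mathcal I$, and the residues sum to $Q_{ej}(v)$. It is $O(|w|^{-2})$ in that half-plane, and $|B|=1$ on the imaginary axis. Integrating along that axis gives

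$$|Q_{ej}(v)|\le\frac{|B(j)|}{2\pi}\int\frac{2j}{\omega^2+j^2}\,d\omega=|B(j)|.$$

If $\mathcal I$ is nonempty, $Q_{ej}$ has degree at most $L$ and is bounded by 1 on $[0,1]$. The Bernstein–Walsh inequality bounds such a polynomial by $(3+\sqrt8)^L\le6^L$ on the unit circle. Cauchy's estimate then bounds its coefficients. ∎

For a signed measure $\nu$, write $\nu_j=\int v^j\,d\nu$, and let $\|\nu\|$ be its total variation.

**Lemma 3.** Let $(c_j)$ be a fixed sequence with $|c_j|\le K^{j+1}/j!$ for some $K$. Suppose that $c_g\ne0$, and that $c_j=0$ for all $j<g$ outside $\mathcal D_e$. For all large $N$ there is a nonzero signed measure $\nu$ on $(0,1]$ with $\nu_d=0$ for every $d\in\mathcal D_e\cap[0,N]$, and with either one of the following properties:

(a) $|\sum_jc_j\nu_j|\ge c\,\varepsilon_e(N)\|\nu\|$;

(b) $\nu$ is supported on a prescribed interval $[v_0,1]$ with $0<v_0<1$, and $|\sum_jc_j\nu_j|\ge C^{-N}\|\nu\|$.

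*Proof of (a).* Now let $\mathcal I=\mathcal D_e\cap[1,N]$. For an integer $k\ge3$ to be chosen, put

$$B(w)=\prod_{d\in\mathcal I}\frac{d-w}{d+w},\qquad\Phi(w)=\frac{w\,B(w)}{(1+w)^k}.$$

The rational function $\Phi$ vanishes at infinity and has its poles on the negative axis. It is therefore the Laplace transform of a real, exponentially decaying function $h$ on $[0,\infty)$. Let $\nu$ be the image of $h(y)\,dy$ under $v=\exp(-y)$. Then $\nu_j=\Phi(j)$, which vanishes on $\mathcal I\cup\{0\}$.

*The total variation is bounded.* Let $H=\sum_{d\in\mathcal I}1/d$ and $\Psi(\omega)=\exp(2\mathrm iH\omega)\Phi(\mathrm i\omega)$. The Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|\nu\|^2\le\pi\int\big(1+(y-2H)^2\big)h(y)^2\,dy=\frac12\int\big(|\Psi|^2+|\Psi'|^2\big)\,d\omega.$$

The factor $\exp(2\mathrm iH\omega)B(\mathrm i\omega)$ has modulus 1. Its phase has derivative

$$2\sum_{d\in\mathcal I}\frac{\omega^2}{d(d^2+\omega^2)}\le|\omega|\sum_{d\ge1}d^{-2}\le2|\omega|.$$

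Since $k\ge3$, it follows that $\|\nu\|\le C_k$, uniformly in $N$.

*The functional is large.* For $d>g$ we have $\log\frac{d-g}{d+g}=-2g/d+O_g(d^{-3})$. There are fewer than $g$ factors of $B(g)$ with $d<g$, and each has modulus at least $1/(2g)$. Hence $|B(g)|\ge c'\varepsilon_e(N)$, with $c'$ depending only on $g$.

For $j>g$, (8) gives $|B(j)|\le3^j\varepsilon_e(N)$. For $j<g$, we have $c_j\nu_j=0$. Therefore

$$\Big|\sum_jc_j\nu_j\Big|\ge\frac{\varepsilon_e(N)}{(1+g)^k}\Big[c'g|c_g|-\sum_{j>g}j\,3^j|c_j|\Big(\frac{1+g}{1+j}\Big)^k\Big].$$

By dominated convergence, the bracket is positive for some $k$ that does not depend on $N$.

*Proof of (b).* Take $N+1$ equally spaced points from $v_0$ to $1$. Give each point a mass equal to the coefficient of $v^g$ in its Lagrange basis polynomial. Interpolation is exact up to degree $N$, so $\nu_d=\mathbf 1\{d=g\}$ for $d\le N$. With spacing $\delta=(1-v_0)/N$,

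$$\|\nu\|\le\sum_{l=0}^N\frac{2^N}{\delta^N\,l!\,(N-l)!}=\frac{4^N}{\delta^NN!}\le C^N.$$

Thus $\sum_jc_j\nu_j=c_g+O\big(C^N\sum_{j>N}|c_j|\big)$, which tends to $c_g\ne0$. ∎

## Appendix C: The Upper Bound in Theorem 2

**Lemma 4.** Let $f_i$ be a fixed function of $(X_i,T_i)$ and of the multiset of the neighbours' pairs $(Z_j,T_j)$. Suppose $|f_i|\le\Gamma K^{D_i}$ with $K\ge1$. Then

$$\mathbb E\Big(\frac1n\sum_if_i-\mathbb E^\circ f\Big)^2\le C_K\Gamma^2/n.$$

The same holds in the target, with $n^*$ in place of $n$.

*Proof.* Given $X_i=x$, the degree is $\mathrm{Bin}(n-1,\lambda(x)/n)$. Given also the degree, the neighbours' pairs have the same law as under $P^\circ$. The binomial law is within $C/n$ of $\mathrm{Poi}(\lambda(x))$ in total variation, and $K^{2D}$ has bounded mean under both. By Cauchy–Schwarz, $|\mathbb Ef_i-\mathbb E^\circ f|\le C_K\Gamma n^{-1/2}$.

For the variance, take independent uniform variables $\xi_{ij}$, and tie $i$ to $j$ when $\xi_{ij}\le\kappa(X_i,X_j)/n$. The pairs with $\xi_{ij}\le\Lambda/n$ form an Erdős–Rényi graph that contains the source graph and does not depend on the types. Call its degrees $\bar D_i$. We apply the Efron–Stein inequality to the independent inputs $(X_i,T_i)$ and $\xi_{ij}$.

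- Resampling $(X_i,T_i)$ changes $\sum_lf_l$ by at most $2\Gamma(K^{\bar D_i}+\sum_jK^{\bar D_j})$, where $j$ runs over the neighbours of $i$ in the larger graph. This has second moment $O(\Gamma^2)$, because
$$\mathbb E\Big(\sum_jK^{\bar D_j}\Big)^2\le\mathbb E\Big[\bar D_i\sum_jK^{2\bar D_j}\Big]=O(1).$$
- Resampling $\xi_{ij}$ changes only $f_i$ and $f_j$. It does so only on an event of probability at most $2\Lambda/n$, which is independent of the other inputs. The second moment of the change is $O(\Gamma^2/n)$.

Summing gives $\mathrm{Var}(\sum_lf_l)=O(n\Gamma^2)$. The argument applies to the target because $\kappa^*\le A\Lambda/\eta$. ∎

Let $W_i$ be the weight on $Y_i$ in $\hat\theta$, evaluated at the true $(r,a)$. Let $\tilde\theta=n^{-1}\sum_iW_iY_i$.

**Bias.** Given $(x,d)$, the average over subsets in (4) has mean $\bar\varphi_{te,j}(x)$. Also

$$\mathrm{Poi}(d;\lambda)\,\frac{d!}{j!}\,\Lambda^{j-d}=\exp(-\lambda)\frac{\Lambda^j}{j!}\Big(\frac\lambda\Lambda\Big)^d.$$

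Comparison with (7) gives

$$\theta-\mathbb E^\circ[WY]=\sum_{t,e}\int r\,\mu(t,e,x)\exp(-\lambda(x))\sum_{j\in\mathcal J_e}\bar\varphi_{te,j}(x)\frac{\Lambda^j}{j!}\,Q_{ej}\Big(\frac{\lambda(x)}\Lambda\Big)\,dP(x).$$

For large $n$ we have $\ell_n/L\le9$. Since $g_e\le j$, Lemma 2 and (8) give

$$|Q_{ej}|\le3^j\,81^{g_e}\varepsilon_e(\ell_n)\le486^j\,2^{-g_e}\varepsilon_e(\ell_n).$$

By (5) and $\int r\,dP=1$, the bias is at most $2\exp(972A\Lambda)\sup_e2^{-g_e}\varepsilon_e(\ell_n)$.

**Fluctuation.** Put $\Gamma=1$ if there are no gaps, and $\Gamma=(CL)^L$ otherwise. In the latter case $\Gamma=n^{1/8+o(1)}$. By (5), Lemma 2 and the lower bound on the propensity, $|W_i|\le C\Gamma K^{D_i}$ for a constant $K$.

Apply Lemma 4 to $W_i\,\mu(T_i,E_i,X_i)$. The remaining terms $W_i(Y_i-\mu(T_i,E_i,X_i))$ are conditionally independent and centred. Hence

$$\mathbb E\big|\tilde\theta-\mathbb E^\circ[WY]\big|\le C\Gamma n^{-1/2}.$$

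**Estimated shift factors.** By Lemma 4, each of $\hat P,\hat P^*,\hat M,\hat M^*$ has $L^2$ error $O(n^{-1/2})$. The limits of the denominators in Section 4.1 are bounded away from zero, and the ratios are clipped. So $(\hat r,\hat a)$ also has $L^2$ error $O(n^{-1/2})$.

Differentiating (2) shows that $W_i$ is Lipschitz in $(r,a)$ on the clipping range, with constant $C\Gamma K^{D_i}$ after enlarging $K$. Cauchy–Schwarz then gives $\mathbb E|\hat\theta-\tilde\theta|\le C\Gamma n^{-1/2}$.

Without gaps, the total error is $O(n^{-1/2})$. If some level $e$ has a gap, then $\Gamma n^{-1/2}=o(\varepsilon_e(\ell_n))$, because $\varepsilon_e(\ell_n)\ge\ell_n^{-2g_e}$. This proves the upper bound. ∎

## Appendix D: Lower Bounds and Remaining Proofs

Throughout this appendix, $Z$ is uniform and independent of $U$, $r\equiv1$, $s\equiv a$ is constant, and $Y_i\in\{-1,1\}$. We compare two models that differ only in the sign of $\mu$, so that their estimands are $\pm\Delta$.

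We use two standard facts. If the Kullback–Leibler divergence between the two data laws is at most $1/2$, Le Cam's two-point bound gives $R_n\ge|\Delta|/2$. The divergence between random signs with means $y$ and $-y$ is at most $4y^2$ when $|y|\le1/2$.

**The parametric bound.** Take $\kappa\equiv\Lambda$ and a pair $(t,e)$ with $\psi_{te}\not\equiv0$. The analytic function $a\mapsto\sum_d\psi_{te}(d)\mathrm{Poi}(d;a\Lambda)$ is nonzero at some $a\in(0,1]$. Let $\mu=\pm1/(3\sqrt n)$ at $(t,e)$, and $\mu=0$ elsewhere. The divergence is at most $4/9$, and $|\Delta|\asymp n^{-1/2}$.

**The bound for a gap.** Fix a level $e$ with first gap $g$. Choose $t$ such that $\psi_{te}(i)\ne0$ for some $i<g$. Put $\lambda_0=\Lambda/2$ and

$$c_j=\frac{\lambda_0^j}{j!}\sum_{i\le j}\binom ji a^i(1-a)^{j-i}\psi_{te}(i).$$

The Bernstein polynomials of degree $g$ are linearly independent, so $c_g\ne0$ for all but at most $g$ values of $a$. Fix any other $a\in(0,A]$. If $j<g$ and $j\notin\mathcal D_e$, then $j$ is not a gap, so $c_j=0$. Lemma 3(a) therefore applies. Take its measure $\nu$ with $N=\lceil2\ell_n\rceil$.

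*The models.* Each node is an *anchor* with probability $1/2$. Otherwise it has a trait $v$ drawn from $F=|\nu|/\|\nu\|$. Set

$$\kappa(\text{anchor},\text{anchor})=\Lambda,\qquad\kappa(\text{anchor},v)=\Lambda v,\qquad\kappa(v,v')=0.$$

Then $\lambda(v)=\lambda_0v$. The ties between anchors ensure that $M(z,z')\ge\eta$. Define

$$\sigma(v)=\frac{d\nu}{d|\nu|}(v)\,\exp(\lambda_0(v-1))\in[-1,1].$$

Let $\mu(t,e,v)=\pm\gamma\sigma(v)$ for a small constant $\gamma\le1/2$. Let $\mu=0$ for anchors and for all other treatment pairs. Both models lie in $\mathcal M$. Lemma 1 and (6) give

$$\Delta=\frac{\gamma\exp(-\lambda_0)}{2\|\nu\|}\sum_jc_j\nu_j.\tag{9}$$

By Lemma 3(a) and (8), $|\Delta|\ge c\gamma\,\varepsilon_e(\ell_n)$.

*The divergence.* Reveal the set of anchors, which can only help the estimator, and let $m$ be its size. The anchors, both graphs, the covariates and the treatments have the same joint law in the two models. Condition on all of them. The traits of the non-anchors are then independent, with laws proportional to

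$$v^{D_i}(1-\Lambda v/n)^{m-D_i}\,dF(v).$$

The outcomes are therefore independent, with means $\pm\gamma\rho_i$. Here $\rho_i$ is the conditional mean of $\sigma(v_i)$ if $i$ is a non-anchor with $(T_i,E_i)=(t,e)$, and $\rho_i=0$ otherwise. The divergence is at most $4\gamma^2\sum_i\mathbb E\rho_i^2$.

Suppose $\rho_i\ne0$ and $D_i=d\le N$. Then $d\in\mathcal D_e$, so $\nu_d=0$. Consequently $\sigma$ has mean zero under the probability measure proportional to $v^d\exp(-\lambda_0v)\,dF$. The conditional law of $v_i$ is this measure tilted by $\exp(\chi(v))$, where

$$\chi(v)=(m-d)\log(1-\Lambda v/n)+\lambda_0v,\qquad|\chi|\le\delta:=C\,\frac{|m-n/2|+N+1}{n}.$$

Since $\delta$ is bounded, $|\rho_i|\le\exp(\delta)(\exp(\delta)-1)\le C\delta$. Since $m\sim\mathrm{Bin}(n,1/2)$, we have $\mathbb E\delta^2=O(1/n)$. The nodes of degree at most $N$ thus contribute $O(1)$ to $\sum_i\mathbb E\rho_i^2$.

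The remaining nodes contribute at most

$$n\Pr(D_i>N)\le n\Lambda^N/N!=n^{-1+o(1)}.$$

The divergence is therefore at most $C\gamma^2$, which is below $1/2$ for a small fixed $\gamma$. Hence $R_n\ge c\,\varepsilon_e(\ell_n)$, which completes the proof of Theorem 2. ∎

**Proof of Corollary 1.** Case 1 is immediate from Theorem 2. For a level with a gap, $\varepsilon_e(L)\to0$ exactly when Müntz's condition holds, and $\varepsilon_e(L)\ge L^{-2g_e}$ always. This gives case 3 and the lower bound in case 2.

For any $g$, only finitely many levels have $g_e\le g$, since each of them occurs at a degree below $g$. So in case 2 the supremum in Theorem 2 has limit superior at most $2^{-g}$ for every $g$, and it tends to zero. ∎

**Proof of Theorem 3.** Repeat the construction for a gap, using Lemma 3(b) with $v_0=\lambda_{\min}/\lambda_0$. Every type now has $\lambda(x)\ge\lambda_{\min}$, and the bound on the divergence is unchanged. Equation (9) gives $|\Delta|\ge c\,C^{-N}$. Since $N=\lceil2\ell_n\rceil$, this is at least $n^{-C'/\log\log n}$. ∎
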